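# Estimating expected miscalibration at the minimax rate for every distance and every region

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected miscalibration of a probabilistic classifier is the average distance between its predictions and the class frequencies that accompany them. Vaicenavicius et al. (2019) proved that binning recovers this quantity in an iterated limit, for every continuous distance function and every region of the probability simplex, if the calibration function is Lipschitz continuous. We determine, in the same generality, how fast it can be estimated from $n$ observations. We construct an estimator that knows neither the region nor the Lipschitz constant and attains the minimax risk up to a factor $n^\varepsilon$ and an arbitrarily small increase of that constant. The risk is described by mixed differences of the distance function along nested partitions. Finally, we compute explicit rates and show that the nesting cannot be dispensed with.

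## 1 Introduction

A reported calibration error is only useful if one knows how accurate it is. Its accuracy depends on two choices made by the user. One is the distance by which predictions and outcome frequencies are compared. The other is the region of predictions under scrutiny. A medical application, for instance, may concern only predictions near a treatment threshold, with a cost that is asymmetric and changes with the prediction. Such a distance need not be a norm, be convex, or come from a scoring rule.

Theorem 1 of Vaicenavicius et al. (2019) accommodates all these choices. However, it first sends the sample size to infinity and only then refines the bins, so it gives no error bound for any sample. Later work obtained rates for particular distances.

In this paper, we keep the generality of that theorem and prove matching upper and lower bounds. We assume nothing about the distribution of the predictions within the region, and nothing about the distance beyond continuity. The two bounds match because every correction term that our estimator omits, or estimates noisily, yields a family of distributions on which all estimators make a comparable error.

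## 2 Problem formulation

Let $\Delta\subset\mathbb R^m$ be the probability simplex on $m\ge2$ classes, with vertices $e_1,\dots,e_m$, and put $k=m-1$. We observe $n$ independent copies of $(Z,Y)$, where $Z=g(X)\in\Delta$ is the prediction of a classifier $g$ and $Y\in\{e_1,\dots,e_m\}$ is the label. The calibration function is $r(q)=\mathbb E[Y\mid Z=q]$. For a continuous $d\colon\Delta\times\Delta\to[0,\infty)$ and a Borel set $A\subseteq\Delta$, the expected miscalibration is
$$\eta_d=\mathbb E[d(r(Z),Z)\mid Z\in A].$$
Vaicenavicius et al. (2019, Theorem 1) show that, for Lipschitz $r$, the binned plug-in estimators satisfy $\lim_N\lim_n\hat\eta_{d,N}=\eta_d$ almost surely along fixed partitions of vanishing diameter.

We use only observations with predictions in $A$. Thus we assume $Z\in A$ almost surely and write $P$ for the law of $Z$. Let $\mathcal P(A,L)$ consist of all such laws of $(Z,Y)$ for which $r\colon A\to\Delta$ is $L$-Lipschitz in the Euclidean norm. The minimax risk is
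$$R_n(d,A,L)=\inf_T\sup_{\mathcal P(A,L)}\big(\mathbb E(T-\eta_d)^2\big)^{1/2}.$$

We rescale so that $0\le d\le1$. We also fix $\rho>0$ such that both the diameter of $A$ and the oscillation of $d$ on $\Delta\times A$ are at least $\rho$. This excludes only one-point regions and distances that are constant on $\Delta\times A$.

**Structure of the paper** Section 3 defines the quantity that governs $R_n$. Section 4 presents the estimator and the main theorems, and Section 5 evaluates them in examples. Calculations and proofs are in Appendix A.

### 2.1 Related work

**Estimating miscalibration** For binary problems with Lipschitz $r$, Futami and Fujisawa (2024) bound the error of binning under the total variation distance by $O(n^{-1/3})$. For the squared distance, Kumar, Liang, and Ma (2019), Lee et al. (2023), Sun et al. (2024), and Chatterjee and Barber (2026) develop debiased estimators, tests, and confidence intervals. Popordanoska et al. (2022, 2024) give kernel estimators for $L_p$ and proper calibration errors. Berta et al. (2026) treat convex distances with a variational estimator that is a lower bound in expectation. We know of no minimax result for general $d$ and $A$.

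**Estimating nonlinear functionals** Polynomial approximation, paired with moment-matching priors, goes back to Lepski, Nemirovski, and Spokoiny (1999). It was developed by Cai and Low (2011), Jiao et al. (2015), and Wu and Yang (2016), whose reweighting of moment-matching measures we use. Closest to our work are Han, Jiao, and Mukherjee (2020) on $L_r$ norms, Han et al. (2020) on entropy, and Collier and Comminges (2019) on general additive functionals. They obtain sharper bounds than ours in their own models, for integrands that do not depend on location.

Truncating multiresolution expansions of monomials is an idea of Kerkyacharian and Picard (1996) and Robins et al. (2008). Separate subsamples for separate factors appear in Newey and Robins (2018). Our information bound on trees follows the principle of Evans et al. (2000). What we add is a truncation rule and priors on nested partitions that match for arbitrary $d$ and $A$.

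## 3 Theoretical framework

### 3.1 Configurations

A *configuration of order $j\ge1$* consists of

- a finite set $E\subseteq A$ with probability weights $\mu(q)\geq 0$;
- partitions $\Phi_1,\dots,\Phi_j$ of $E$ into bins, each refining or equal to the previous one;
- maps $p,u_1,\dots,u_j\colon E\to\mathbb R^m$, where all $u_i$ vanish at a distinguished point $q_0\in E$.

We require that $p+\sum_i\xi_iu_i$ be an $L$-Lipschitz map into $\Delta$ whenever each $\xi_i\colon E\to\{0,1\}$ is constant on the bins of $\Phi_i$. By Kirszbraun's extension theorem and projection onto $\Delta$, these maps extend to $L$-Lipschitz calibration functions on $A$. A configuration is therefore a family of calibration functions with one switch per bin.

Write $\Phi_i[q]$ for the bin containing $q$, and let $\underline p_y=p_y+\sum_i\min(u_{i,y},0)$. With $0/0=0$, define
$$\chi_i(q)=\sum_y\frac{u_{i,y}(q)^2}{\underline p_y(q)+|u_{i,y}(q)|},\qquad \lambda_i(q)=n\sum_{q'\in\Phi_i[q]}\mu(q')\chi_i(q').$$
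The number $\lambda_i(q)$ measures what the sample reveals about the switch of $\Phi_i[q]$.

### 3.2 A measure of difficulty

Let $\nabla_ud(p,q)=d(p+u,q)-d(p,q)$. The *information* and the *value* of a configuration are
$$\mathcal I=n\sum_q\mu(q)\chi_j(q)\prod_{i<j}\lambda_i(q),\qquad V=\sum_q\mu(q)\big|\nabla_{u_1(q)}\cdots\nabla_{u_j(q)}d(p(q),q)\big|.$$
Informally, $\mathcal I$ is the visibility of the parity of $\xi_1+\dots+\xi_j$, and $V$ is the effect of that parity on $\eta_d$.

A configuration is *sparse* if $j=2$, all bins are singletons, and $\mu(q)\le1/n$ for $q\ne q_0$. It is *hidden* if it is sparse or $\mathcal I\le1$. We define
$$\Omega_{n,J}(d,A,L)=n^{-1/2}+\sup\{V:\text{hidden configurations of order at most }J\}.$$

## 4 Empirical calibration evaluation

### 4.1 The estimator and its properties

Fix an integer $J\ge2$ and let $\Lambda=\log n$. Split the data into $kJ+3$ parts of size $n_1=\lfloor n/(kJ+3)\rfloor$: two pilot samples, an evaluation sample, and groups $1,\dots,kJ$.

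A *side* is a number $b\in\{1,\frac12,\frac14,\dots\}$. Cutting the first $k$ coordinates into dyadic cubes of side $b$ partitions $\Delta$, and $Q_b(x)$ denotes the bin containing $x$. Rounding always means rounding up to a power of two. If $n$ is too small for the definitions below, the estimator is zero.

**Localization** Let $N(Q)$ and $\tilde r(Q)$ be the count and the label frequencies of the first pilot in $Q$. Frequencies in empty bins are zero. For each class $y$, let $w_y=w_y(x)$ be the smallest side $b$ with
$$N(Q_b(x))\,b^2\ge\Lambda^2\big(\tilde r_y(Q_b(x))+b\big).\tag{1}$$
Put $\hat p_y=\tilde r_y(Q_{w_y}(x))$, and let $\sigma_y$ be $\hat p_y+w_y$, rounded. Let $\tau$ be the largest side $b$ with $N(Q_b(x))<\Lambda^2$ or $b<n^{-2}$. By (1), $w_y\ge1/n$ and $w_y>\tau$.

Let $z$ be the first class maximizing $\hat p_z$, and use $(p_y)_{y\ne z}$ as coordinates on $\Delta$. Define
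$$a_y=(\hat p_y-\Lambda w_y)_+,\qquad B(x)=\prod_{y\ne z}[a_y,a_y+2\Lambda w_y].$$
We *retain* $x$ if $B(x)\subseteq\Delta$ and $\max_yw_y\le b_0:=n^{-1/(2k+4)}$. For retained $x$, let
$$\psi_x(p)=\sum_\beta c_\beta(x)(p-a)^\beta$$
be the polynomial of degree less than $J$ in each coordinate that interpolates $d(\cdot,x)$ on the equispaced $J\times\dots\times J$ grid of $B(x)$, corners included. For other $x$, set all $c_\beta(x)=0$.

**Expansion** Fix $\beta\ne0$ and write $(p-a)^\beta=\prod_{i=1}^j(p_{y_i}-a_{y_i})$. For sides $b\le w_y$, let $\bar r_y^b=\mathbb E[Y_y\mid Z\in Q_b(x)]$. Set $\bar r_y^{2w_y}=a_y$ and $D_y^b=\bar r_y^b-\bar r_y^{2b}$. Then
$$(r(x)-a)^\beta=\sum_{b_1\le w_{y_1},\dots,b_j\le w_{y_j}}\ \prod_iD_{y_i}^{b_i}.$$

The *leader* $*$ of $(b_1,\dots,b_j)$ is the first index with the smallest side. Halving $b_*$ preserves the leader, so the index vectors split into maximal *rays* generated by this operation. The sum over the ray that starts at $(b_1,\dots,b_j)$ is
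$$\big(r_{y_*}(x)-\bar r_{y_*}^{2b_*}\big)\prod_{i\ne*}D_{y_i}^{b_i}.\tag{2}$$
At the start of a ray, either $b_*=w_{y_*}$ or $2b_*\ge\min_{i\ne*}b_i$. Call the ray *usable* if $b_i>\tau$ for all $i\ne*$. Every bin in (2) then has side greater than $\tau$. We obtain an estimate $F(x,Y)$ of (2) by replacing $r(x)$ with $Y$, and the bin means in factor $i$ with the frequencies in group $i$.

**Truncation** For a usable ray, let $\zeta$ and $\hat\lambda_i$, $i\ne*$, be the rounded values of
$$|c_\beta(x)|\prod_ib_i\qquad\text{and}\qquad\min\{1,\ N(Q_{b_i}(x))\,b_i^2/\sigma_{y_i}\}.$$
For nonempty $S\subseteq\{1,\dots,j\}$, let $f$ be the first index of $S$ with the smallest side. In particular, $f=*$ if $*\in S$. Put
$$G_S=\frac{\sigma_{y_f}}{nb_f^2}\prod_{i\in S\setminus\{f\}}\hat\lambda_i^{-1},\qquad G=\max_SG_S\ge\frac1n.$$

Fix $\beta$ and $(b_1,\dots,b_j)$. Consider the retained $x$ at which this vector starts a usable ray with $\zeta\ge1/n$. Divide them into *strata* on which $z,w,\sigma,\zeta$ and all $\hat\lambda_i$ are constant. We *keep* a stratum $\mathcal C$ if it contains at least $\Lambda^2nG$ points of the second pilot.

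Let $T_0$ and $T$ be the averages over the evaluation sample of
$$c_0(Z)\qquad\text{and}\qquad c_0(Z)+\sum_{\beta,\ \text{rays},\ \text{kept }\mathcal C}\mathbb 1_{\mathcal C}(Z)\,c_\beta(Z)F(Z,Y).$$
Let $\omega$ be the modulus of continuity of $d$, and put $\delta_n=\omega(\sqrt{b_0})+n^{-1/4}$. Our estimator $\hat\eta_d$ is the point of $[T_0-\delta_n,T_0+\delta_n]\cap[0,1]$ nearest to $T$. It uses neither $A$ nor $L$.

**Theorem 1.** *Let $0<L<L'$. There is a constant $C=C(m,J,\rho,L,L')$ such that, for all $d$ and $A$ as in Section 2 and all $n\ge C$,*
$$\sup_{\mathcal P(A,L)}\big(\mathbb E(\hat\eta_d-\eta_d)^2\big)^{1/2}\le n^{1/J}(\log n)^C\,\Omega_{n,kJ}(d,A,L').$$
*Moreover, $\hat\eta_d\to\eta_d$ almost surely under every law in $\mathcal P(A,L)$.*

The same quantity limits every estimator.

**Theorem 2.** *There is a constant $C=C(m,J,\rho)$ such that, for all $d$ and $A$ as in Section 2, all $L>0$, and all $n\ge C$,*
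$$R_n(d,A,L)\ge\frac{\Omega_{n,J}(d,A,L)}{C\log^2n}.$$

### 4.2 Interpreting the bounds

**Optimality** Given $\varepsilon>0$, choose $J>1/\varepsilon$. For all $L<L'$ and all large $n$, the theorems give
$$\sup_{\mathcal P(A,L)}\big(\mathbb E(\hat\eta_d-\eta_d)^2\big)^{1/2}\le n^\varepsilon R_n(d,A,L').$$

**The minimax exponent** The function $\omega^*(L)=\sup_J\limsup_n\log\Omega_{n,J}(d,A,L)/\log n$ is nondecreasing. The theorems place $\limsup_n\log R_n(d,A,L)/\log n$ between $\omega^*(L)$ and its right limit. Hence this exponent equals $\omega^*(L)$ for all but countably many $L$.

**Limitations** The bounds do not identify logarithmic factors, and their constants depend on $m$. The estimator is designed to establish the rate, and we make no claim about small samples.

## 5 Examples

### 5.1 Regions of a given dimension

A set has *dimension $s$* if its covering number at radius $b$ is $b^{-s+o(1)}$ as $b\to0$.

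**Corollary 1.** *Let $A$ have dimension $s$, and let the functions $d(\cdot,q)$ have uniformly bounded Hölder norms of order $\alpha>0$. Then*
$$R_n(d,A,L)\le n^{-\gamma+o(1)},\qquad\gamma=\min\Big\{\frac12,\ \frac2s,\ \frac{\alpha}{s+2}\Big\}.$$
*Suppose also that $L>1$ and that some subset of $A$ at positive distance from the boundary of $\Delta$ has dimension $s$. Then equality holds for $d(p,q)\propto\sum_y|p_y-q_y|^\alpha$, with the last entry of the minimum omitted if $\alpha$ is an even integer. It also holds, with $\alpha=1$, for every norm of $p-q$.*

Thus the total variation distance has exponent $1/(s+2)$ and the squared Euclidean distance has exponent $\min\{1/2,2/s\}$. The number of classes enters the exponent only through $s\le m-1$.

### 5.2 One partition is not enough

The usual lower bounds for integral functionals perturb the unknown function independently on the bins of one partition. Let $\Omega^\circ_{n,J}$ be defined like $\Omega_{n,J}$, but with $\Phi_1=\dots=\Phi_j$. Theorem 1 becomes false with $\Omega^\circ$ in place of $\Omega$.

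**Proposition 1.** *Let $m=201$ and $L>0$. Along an infinite sequence of $n$, there are pairs $(d_n,A_n)$ with a common $\rho$ such that, for every $J$, eventually*
$$R_n(d_n,A_n,L)\ge n^{1/200}\,\Omega^\circ_{n,J}(d_n,A_n,L).$$

## 6 Conclusion

Under the assumptions that make binning consistent, the attainable accuracy is governed by mixed differences of the distance function on hidden configurations. A corrected binning estimator reaches this accuracy, up to the stated losses, on all regions at once. It remains open whether the factor $n^\varepsilon$ can be replaced by a power of $\log n$ in this generality.

# Supplementary material

## A Theoretical results

We write $X\lesssim Y$ for $X\le C\Lambda^CY$, and we take $n$ large. In Appendix A.2, constants depend only on the parameters named in the theorem being proved.

### A.1 Calculations for the examples

**Lemma 1.** *In a configuration of order $j$, let $E'$ be a set of weight $\theta>0$ on which $0<t_i\le\|u_i\|<2t_i$ for all $i$. Let $K_i$ be the number of bins of $\Phi_i$ that meet $E'$. Points of $E'$ in different bins of $\Phi_i$ are at least $t_i/(2L)$ apart. If $\mathcal I\le1$, then*
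$$(n\theta)^j\prod_it_i^2\le C_jK_1\cdots K_{j-1}.\tag{3}$$
*If the configuration is sparse, then $n\theta\le K_1=K_2$.*

*Proof.* Suppose $q$ and $q'$ lie in different bins of $\Phi_i$. Toggling the switch of $\Phi_i[q]$ changes $r(q)-r(q')$ by $\pm u_i(q)$, so $\|u_i(q)\|\le2L\|q-q'\|$.

Next, $\chi_i\ge\|u_i\|^2$. Outside a subset of $E'$ of weight at most $\theta/2$, we have $\mu(\Phi_i[q]\cap E')\ge\theta/(2jK_i)$ for all $i$. Inserting this into $\mathcal I$ gives (3). The last claim is immediate. $\square$

*Proof of Corollary 1.* Fix $J$ and $s'>s$, and take a hidden configuration of order $j\le J$. Points with some $\|u_i\|<n^{-1/\min(\alpha,1)}$ contribute $O(1/n)$ to $V$. The others split into $O(\Lambda^j)$ sets as in Lemma 1.

On such a set, let $t$ be the geometric mean of the $t_i$. Applying the Hölder bound to the smallest steps shows that the set contributes $O(\theta t^{\min(\alpha,j)})$. We have $K_i=O(t_i^{-s'})$ and $K_1\le\dots\le K_j$, so $K_1\cdots K_{j-1}=O(t^{-s'(j-1)})$. Therefore $n\theta t^\kappa=O(1)$, where $\kappa=2+s'(1-1/j)$ if $\mathcal I\le1$, and $\kappa=s'$ in the sparse case. The contribution is then
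$$O\big(n^{-\min\{1,\ \alpha/\kappa,\ j/\kappa\}}\big).$$
Here $\kappa\le s'+2$, and $j^2\ge3j-2$ implies $j/\kappa\ge\min\{1/2,2/s'\}$. Apply Theorem 1 and let $J\to\infty$ and $s'\downarrow s$. A polynomial $d$ is Hölder of every order, which covers even $\alpha$.

For the lower bounds, take $K=b^{-s+o(1)}$ points of the interior subset that are $b$-separated. After discarding at most half of them, all are at distance at least $\rho/4$ from some $q_0\in A$. Give them equal weights and singleton bins, and put $p(q_0)=q_0$. Let every $u_i$ equal $u=cb(e_1-e_2)$, with $c$ small.

If $|x|^\alpha$ is not a polynomial, then by homogeneity its $j$th difference with step one is nonzero at some $x_0$. The base $p(q)=q+x_0u$ gives $V\asymp b^\alpha$ and $\mathcal I=O(K(nb^2/K)^j)$. We may thus take $b=n^{-1/(2+s-s/j)-o(1)}$ and let $j\to\infty$. The same argument applies to norms.

If $\alpha\ge2$ and $s>0$, take $K=n$ and $p(q)=q+c(e_1-e_2)$. This configuration is sparse, with $V\asymp b^2=n^{-2/s-o(1)}$. In the other cases, $2/s$ does not attain the minimum. Since $\Omega\ge n^{-1/2}$, Theorem 2 completes the proof. $\square$

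*Proof of Proposition 1.* Let $B$ run through the 200th powers of integers. Put $n=B^{43}$ and $d(p,q)=(1+\sin(B^6p_1))/2$. Near the barycenter, place $B^{33}$ clusters on a cubic grid of spacing $B^{-9}$. Each cluster is a cubic grid of $B^5$ points with spacing $B^{-10}$. Let $A$ consist of these points and a vertex $q_0$. A cluster has diameter $O(B^{-9.975})$, and their union has diameter $O(B^{-8.835})$.

Give the $B^{38}$ points equal weights. Let $\Phi_1$ consist of the clusters and $\{q_0\}$, and let $\Phi_2=\Phi_3$ consist of singletons. Use steps $cB^{-9},cB^{-10},cB^{-10}$ along $e_1-e_2$, and a constant base near the barycenter with $\cos(B^6p_1)=1$. Then
$$\mathcal I\asymp c^6B^{23}B^{-8}B^{-15}=c^6,\qquad V\asymp B^{-11}.$$
For small $c$, Theorem 2 gives $R_n\gtrsim B^{-11}$.

Now consider a hidden configuration with a single partition. Steps below $1/n$ contribute $O(B^{-37})$. Split the other points as in Lemma 1, write $K$ for the common value of the $K_i$, and put $x=B^6(t_1\cdots t_j)^{1/j}$. A set contributes $O(\theta\min\{1,x^j\})$. By the separation in Lemma 1,
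$$x=O(B^{-2.835})\ \text{ if }K\ge3,\qquad x=O(B^{-3.975})\ \text{ if }K>B^{33}+1.$$
If $\mathcal I\le1$, then (3) reads $\theta x^2=O(B^{-31}K^{1-1/j})$. Up to constants, the contributions are bounded as follows.

| Case | Bound |
|---|---|
| $j=1$ or $K\le2$ | $(\theta x^2)^{1/2}\le B^{-15.5}$ |
| $j=2$ | $\theta x^2\le B^{-12}$ |
| $j=3$, $3\le K\le B^{33}+1$ | $B^{-9}x\le B^{-11.835}$ |
| $j=3$, $K>B^{33}+1$ | $x^3\le B^{-11.925}$ |
| $j\ge4$, $K\ge3$ | $x^4\le B^{-11.34}$ |

In the sparse case $\theta\le K/n$, and the same three ranges of $K$ give $O(B^{-12.95})$. Hence $\Omega^\circ_{n,J}\lesssim B^{-11.34}$, and $0.34/43>1/200$. $\square$

### A.2 Proofs

#### Proof of Theorem 1

Write $\Omega=\Omega_{n,kJ}(d,A,L')$ and $r(Q)=\mathbb E[Y\mid Z\in Q]$. We consider only points $x\in A$ all of whose bins have positive probability. They form a set of full measure.

**The pilots.** By Bernstein's inequality, with probability at least $1-n^{-2}$, all bins of side at least $n^{-2}$ satisfy
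$$N(Q)\le2n_1P(Q)+C\Lambda,\qquad n_1P(Q)\le2N(Q)+C\Lambda,\tag{4}$$
and, if $N(Q)>0$,
$$|\tilde r_y(Q)-r_y(Q)|\le C\sqrt{\tilde r_y(Q)\Lambda/N(Q)}+C\Lambda/N(Q).\tag{5}$$

We have $|c_\beta|w^\beta\le C$. Each of the boundedly many parameters that define a stratum therefore takes $O(\Lambda)$ values, so the number of strata is $\lesssim1$. With conditional probability at least $1-n^{-2}$, (4) also holds for the second pilot's counts in all strata. We condition on pilots with these properties. Then
$$P(\mathcal C)\ge G\ \text{ for kept strata},\qquad P(\mathcal C)\lesssim G\ \text{ for the others}.\tag{6}$$

We also have
$$|\hat p_y-r_y(x)|\le Cw_y,\qquad nP(Q_{w_y/2}(x))\lesssim\sigma_y/w_y^2.\tag{7}$$
The first bound follows from (1), (5), and Lipschitz continuity. For the second, either the count of $Q_{w_y/2}(x)$ is at most $\Lambda^2/w_y$, or (5) bounds its frequency by $C\sigma_y$. In the latter case, the failure of (1) bounds its count by $C\Lambda^2\sigma_y/w_y^2$. In both cases (4) gives the claim.

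By (7), $\sigma_y$ is within a constant factor of $r_y(x)+w_y$. If $\max_yw_y\le b_0$, then $p_z\ge1/(2m)$ on $B(x)$, so $x$ is retained. Moreover,
$$r(x)+v\in B(x)\quad\text{whenever}\quad v=\sum_{y\ne z}v_y(e_y-e_z),\quad 0\le v_y\le\Lambda w_y/2.\tag{8}$$
A point that is not retained lies in a bin of some side $b>b_0/2$ with probability $\lesssim1/(nb^2)$. These points have total probability $\lesssim b_0^{-k-2}/n=n^{-1/2}$.

**From integrals to configurations.** The next lemma converts error terms into values of hidden configurations.

**Lemma 2.** *Let $\mathcal C\subseteq A$ be measurable, and let $b_0\ge h_1\ge\dots\ge h_l$ be sides, with $l\le kJ$. For $x\in\mathcal C$, let vectors $p(x),u_1(x),\dots,u_l(x)$ be given such that:*

- *$p(x)+\sum_i\xi_iu_i(x)\in\Delta$ for all $\xi\in\{0,1\}^l$;*
- *$\|u_i(x)\|\lesssim h_i$, and $u_i$ is constant if $h_i>h_l$;*
- *$\|p(x)-r(x)-v\|\lesssim h_l$ for a fixed vector $v$ with $\|v\|\lesssim b_0$.*

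*Let $\varphi$ be measurable with $0\le\varphi(x)\lesssim|\nabla_{u_1(x)}\cdots\nabla_{u_l(x)}d(p(x),x)|$.*

*(a) Suppose that numbers $\bar\chi_i,\bar\lambda_i$ and $0<\theta\le1$ satisfy, on $\mathcal C$,*
$$\chi_i\lesssim\bar\chi_i\ \ (i\le l),\qquad nP(Q_{h_i}(x))\bar\chi_i\lesssim\bar\lambda_i\ \ (i<l),\qquad nP(\mathcal C)\bar\chi_l\prod_{i<l}\bar\lambda_i\lesssim\theta^{-l}.$$
*Then $\int_{\mathcal C}\varphi\,dP\lesssim\Omega/\theta$.*

*(b) If $l=2$, $h_1=h_2$, and $P(Q_{h_1}(x))\lesssim1/n$ on $\mathcal C$, then $\int_{\mathcal C}\varphi\,dP\lesssim\Omega$.*

*Proof.* In each bin $Q$ of side $h_l$ that meets $\mathcal C$, choose a point of $Q\cap\mathcal C$ at which $\varphi$ is at least half its supremum there. Give it weight $P(Q\cap\mathcal C)$.

Color each chosen point by the integer coordinates, modulo $K$, of its bins of sides $h_1,\dots,h_l$. Here $K$ is a large power of $\lceil\Lambda\rceil$. Also fix two points of $A$ at distance at least $\rho/2$, and include in the color one of them that is at distance at least $\rho/4$ from the chosen point. The number of colors is $\lesssim1$.

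Keep the color with the largest weighted sum of $\varphi$. Add its distant point as $q_0$, in a bin of its own, with $p(q_0)=r(q_0)$. Let the bins of side $h_i$ induce $\Phi_i$ on the other points.

Take two chosen points, and let $i$ be the first index at which their bins differ. Their distance is at least $(K-1)h_i$. The terms $\xi_{i'}u_{i'}$ with $i'<i$ agree at the two points, and so does $v$. The remaining deviations from $r$ are $\lesssim h_i$. For large $K$, the $L'$-Lipschitz condition thus holds for this pair. It holds for pairs involving $q_0$ because all deviations from $r$ are $\lesssim b_0$.

Finally, multiply the weights by $\theta\Lambda^{-C}$, with $\theta=1$ in (b), and give the remaining weight to $q_0$. For large $C$, the configuration has $\mathcal I\le1$ in (a) and is sparse in (b). Its value is $\gtrsim\theta\int_{\mathcal C}\varphi\,dP$. $\square$

**Lemma 3.** *Let $\mathcal C$ be a measurable set of retained points on which $z,w,\sigma$ are constant, and let $v$ be a fixed vector as in (8). Then*
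$$\int_{\mathcal C}\big|d(r(x)+v,x)-\psi_x(r(x)+v)\big|\,dP(x)\lesssim n^{1/J}\Omega.$$

*Proof.* Number the coordinates $y\ne z$ from $1$ to $k$ by increasing $w_y$. Let $\Pi_y$ denote interpolation in coordinate $y$. Then
$$\mathrm{Id}-\Pi_1\cdots\Pi_k=\sum_y\Pi_1\cdots\Pi_{y-1}(\mathrm{Id}-\Pi_y).$$
Evaluated at $r(x)+v$, term $y$ is a bounded combination of univariate interpolation errors on chords of $B(x)$ in direction $e_y-e_z$. On these chords, the coordinates after $y$ equal those of $r(x)+v$. By our ordering, the chords lie within distance $\lesssim w_y$ of $r(x)+v$.

Whitney's theorem states that the uniform distance from a continuous function on an interval to the polynomials of degree less than $J$ is at most $C_J$ times its largest absolute $J$th difference there. Term $y$ is thus at most $C|\nabla_u^Jd(p,x)|$ in absolute value, for some points $p,p+u,\dots,p+Ju$ on such a chord. Here $u=t(e_y-e_z)$ with $0<t\le2\Lambda w_y$. For these vectors,
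$$\chi_i\le\frac{t^2}{a_y+t}+2mt^2\lesssim\frac{w_y^2}{\sigma_y},$$
because $t^2/(a_y+t)$ increases in $t$ and $a_y+2\Lambda w_y\ge\sigma_y/2$. By (7), Lemma 2(a) applies with $l=J$, $h_i=w_y/2$, $\bar\chi_i=w_y^2/\sigma_y\le1$, $\bar\lambda_i=1$, and $\theta=n^{-1/J}$. $\square$

**The coefficients.** Fix $\beta$, a nonempty $S\subseteq\{1,\dots,j\}$, and steps $u_i=t_i(e_{y_i}-e_z)$ with $0<t_i\le w_{y_i}$ for $i\in S$. Let $\nabla_S=\prod_{i\in S}\nabla_{u_i}$. Then
$$|c_\beta(x)|\prod_{i\in S}t_i\prod_{i\notin S}w_{y_i}\lesssim\sum_v\big|\nabla_S\psi_x(r(x)+v)\big|,\tag{9}$$
where $v$ ranges over the grid $v_y\in\{w_y,2w_y,\dots,Jw_y\}$, $y\neq z$.

To see this, rescale so that all $w_y=1$. Then $\nabla_S\psi_x=(\prod_St_i)M\partial_S\psi_x$, where $\partial_S$ is the corresponding mixed derivative and $M$ averages over bounded shifts. On polynomials of degree less than $J$ in each coordinate, $M-\mathrm{Id}$ is bounded and nilpotent. Hence $M^{-1}$ is bounded. The grid values therefore control the coefficients of $(\prod_St_i)\partial_S\psi_x$ about $r(x)$. Recentering at $a$ costs a power of $\Lambda$. One of the resulting coefficients is a positive integer multiple of $c_\beta\prod_St_i$, which proves (9).

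We now show that every stratum satisfies
$$\zeta\min\big\{P(\mathcal C),\sqrt{GP(\mathcal C)}\big\}\lesssim n^{1/J}\Omega.\tag{10}$$
Assume $P(\mathcal C)>0$, choose $S$ with $G_S=G$, and put $\gamma=\min\{1,\sqrt{G/P(\mathcal C)}\}$. Use (9) with $t_f=\gamma b_f$ and $t_i=b_i$ for the other $i\in S$, and integrate over $\mathcal C$. The left side is at least $\gamma\zeta P(\mathcal C)/2$. On the right side, Lemma 3 lets us replace $\psi_x$ by $d(\cdot,x)$ at a cost $\lesssim n^{1/J}\Omega$.

For each $v$, apply Lemma 2(a) with base $r+v$ and sides $h_i=b_i/2$, listed in decreasing order with $f$ last. Since $v_y\ge w_y$, we may take $\bar\chi_i=t_i^2/\sigma_{y_i}$. For $i\ne f$, the quantity $nP(Q_{b_i/2}(x))\bar\chi_i$ is $\lesssim1$ by (7). It is also $\lesssim N(Q_{b_i}(x))b_i^2/\sigma_{y_i}$ by (4), since $b_i>\tau$. So we may take $\bar\lambda_i=\hat\lambda_i$. Finally,
$$nP(\mathcal C)\bar\chi_f\prod_{i\in S\setminus\{f\}}\hat\lambda_i=\gamma^2P(\mathcal C)/G\le1,$$
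so $\theta=1$ is allowed. This proves (10).

**The bias.** With probability at least $1-n^{-2}$, every bin used by the estimator contains at least half its expected number of points in every group. For the analysis, replace a group frequency by the true bin mean whenever this count condition fails. This changes $T$ with probability at most $n^{-2}$.

Conditioning on bin membership shows that the frequency errors now have mean zero and variance $\lesssim\sigma_y/(nP(Q))$, and that they are uncorrelated across disjoint bins. As the groups are independent, $F(x,Y)$ is unbiased for (2) given $Z=x$.

We have $|D_y^b|\lesssim b$, and the leading factor in (2) is $\lesssim b_*$ in absolute value. The bias of $T$ has five sources.

1. Points that are not retained contribute $\lesssim n^{-1/2}$.
2. Interpolation contributes $\lesssim n^{1/J}\Omega$, by Lemma 3 with $v=0$.
3. Usable rays with $\zeta<1/n$ contribute $\lesssim1/n$.
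4. A stratum that is not kept contributes $\lesssim\zeta P(\mathcal C)\lesssim n^{1/J}\Omega$, by (6) and (10).
5. Each index vector on an unusable ray has two sides at most $\tau$. These rays contribute at $x$ an amount $\lesssim\sum_{|S|=2}|c_\beta|\tau^2\prod_{i\notin S}w_{y_i}$ for each $\beta$.

The last amount is $\lesssim n^{-2}$ if $\tau<n^{-2}$. Otherwise $P(Q_\tau(x))\lesssim1/n$ by (4). We then split the points according to $z,w,\sigma,\tau$ and apply (9) with both steps equal to $\tau$. Lemmas 3 and 2(b) bound the integral by $\lesssim n^{1/J}\Omega$. The total bias is thus $\lesssim n^{1/J}\Omega$.

**The variance.** Consider the part of $T$ that belongs to one kept stratum. Each factor $i\ne*$ of $F$ has second moment $\lesssim b_i^2/\hat\lambda_i$. The leading factor is the difference of two $[0,1]$-valued variables with means $\lesssim\sigma_{y_*}$, so its second moment is $\lesssim\sigma_{y_*}$. The expected variance given the groups is therefore $\lesssim\zeta^2G_{\{1,\dots,j\}}P(\mathcal C)$.

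To treat the conditional mean given the groups, write each factor as its mean plus at most two signed frequency errors, and expand. Each random term is an integral over $\mathcal C$ in which the factors in some nonempty set $S$ are single frequency errors. Its portions over distinct bins $Q$ of the error in factor $f$ are uncorrelated. Hence its second moment is
$$\lesssim\sum_QP(Q\cap\mathcal C)^2\,\frac{\zeta^2\sigma_{y_f}}{b_f^2\,nP(Q)}\prod_{i\in S\setminus\{f\}}\hat\lambda_i^{-1}\le\zeta^2G_SP(\mathcal C).$$

By (6) and (10), each kept stratum thus contributes a standard deviation $\lesssim\zeta\sqrt{GP(\mathcal C)}\lesssim n^{1/J}\Omega$. The number of strata is $\lesssim1$, and $T_0$ has variance $O(1/n)$. So the modified $T$ has root mean squared error $\lesssim n^{1/J}\Omega$.

**The projection.** At retained points, $c_0(x)=d(a,x)$ and $\|a-r(x)\|\le\sqrt{b_0}$. Hoeffding's inequality then gives $|T_0-\eta_d|\le\delta_n$ with probability $1-O(n^{-2})$. On this event, the projection does not increase the error, and $|\hat\eta_d-\eta_d|\le2\delta_n$.

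All exceptional events together have probability $O(n^{-2})$, and the error never exceeds one. This proves the risk bound. Since $\delta_n\to0$, the Borel–Cantelli lemma gives almost sure convergence. $\square$

#### Proof of Theorem 2

Write $R=R_n(d,A,L)$ and $H^2(M,M')=\int(\sqrt{dM}-\sqrt{dM'})^2$. Recall that $H^2$ is subadditive over products and that total variation is at most $H$.

**Preliminaries.** Let $\epsilon$ be a fair sign, and let $W$ be data whose two conditional laws are within total variation $1/2$. For a bounded variable $U$ with conditional means $m_\pm$,
$$(m_+-m_-)^2\le16\big(\mathbb E\operatorname{Var}(U\mid W)+\mathbb E\operatorname{Var}(U\mid\epsilon)\big).\tag{11}$$
Indeed, $\mathbb E(\mathbb E[U\mid W]-m_\epsilon)^2$ is at most twice the bracket. Integrating over the overlap of the two laws shows that it is at least $(m_+-m_-)^2/8$.

Next, $R\ge c/\sqrt n$. To see this, note that $d$ changes by at least $\rho/3$ when only one of its arguments changes. If it is the first, fix $Z$ and vary the label distribution. If it is the second, take $r$ constant and shift weight between two predictions. In either case, move the square root of the varying probability vector along a great circle in $\lceil4\sqrt n\rceil$ equal steps. Each step has $H^2\le1/4$ for the whole sample, and some step changes $\eta_d$ by at least $c/\sqrt n$. Now apply (11).

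We may also work with Poisson data. Given weights $\mu'$ of total mass at least one, observe independent Poisson counts with means $2n\mu'(q)r_y(q)$. There are fewer than $n$ observations with probability at most $2/n$. Otherwise, $n$ of them chosen in random order form an ordinary sample from the normalized law. Thus its $\eta_d$ can be estimated with root mean squared error at most $CR$, uniformly in $\mu'$ and $r$.

**Configurations with $\mathcal I\le1$.** We prove $V\le C_jR$ by induction on $j$. Put $\Phi_0=\{E\}$. For $0\le i<j$ and $Q\in\Phi_i$, define
$$I_i(Q)=n\sum_{q\in Q}\mu(q)\chi_j(q)\prod_{i<i'<j}\lambda_{i'}(q).$$
Moving weight to $q_0$ increases none of the $\lambda_i$ or $I_i$. Fixing a switch function at the constant $0$ or $1$, and absorbing it into the base, increases none of the remaining $\chi_i$.

*Step 1: removing informative bins.* Let $1\le i<j$. First consider the points with $\lambda_i(q)>1$. Move all other weight to $q_0$, and fix $\xi_i$ at $0$ or $1$. Both resulting configurations have order $j-1$ and information at most one. By the triangle inequality and induction, these points contribute at most $CR$ to $V$.

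Next consider the points with $I_i(\Phi_i[q])>1$. Move all other weight to $q_0$, and fix $\xi_{i+1},\dots,\xi_j$ in all possible ways. The resulting configurations have order $i$. Their information is at most one, because
$$\mathcal I=\sum_{Q\in\Phi_i}\lambda_1(Q)\cdots\lambda_i(Q)I_i(Q).$$
These points also contribute at most $CR$.

Split the remaining points by the sign of their mixed difference, and treat each part separately. Multiply its weights by a small constant $c_j$ and move all other weight to $q_0$. We may now assume that the mixed differences at points of positive weight have one sign, and that all $\lambda_i$ and $I_i$ with $i<j$ are at most $c_j$.

*Step 2: the prior.* For $0\le i<j$, assign independent fair signs $\epsilon_i$ to the bins of $\Phi_i$. Put
$$\epsilon_j=\epsilon_0\cdots\epsilon_{j-1},\qquad \xi_i=(1+\epsilon_i)/2,\qquad r=p+\sum_{i=1}^j\xi_iu_i.$$
At each point, $(\epsilon_1,\dots,\epsilon_j)$ is uniform and has product $\epsilon_0$. Therefore
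$$2^{-j}V=|\mathbb E[\epsilon_0\eta_d]|\le\sqrt{\operatorname{Var}\eta_d}.\tag{12}$$

Give the observer independent Poisson counts of types $i=1,\dots,j$, with means
$$2n\mu(q)\big(\underline p_y/j+\xi_iu_{i,y}-\min(u_{i,y},0)\big).$$
Summing over the types recovers the Poisson data, so the Bayes mean squared error remains at most $CR^2$. For $Q\in\Phi_i$, let $K_Q^\pm$ be the law of the type $i$ counts in $Q$ given $\epsilon_i=\pm1$. Poisson laws with means $a,b$ satisfy $H^2\le(a-b)^2/\max(a,b)$. Hence $H^2(K_Q^+,K_Q^-)\le2j\lambda_i(Q)$.

For $i<j$, let $M_Q^\pm$ be the law of the counts in $Q$ of types greater than $i$, given signs $\epsilon_0,\dots,\epsilon_i$ with product $\pm1$. It depends only on this product. We claim that
$$H^2(M_Q^+,M_Q^-)\le CI_i(Q).\tag{13}$$
For $i=j-1$, this is the Poisson bound again. For smaller $i$, the law $M_Q^\pm$ is the product, over the bins $Q'\in\Phi_{i+1}$ inside $Q$, of
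$$\tfrac12\big(K_{Q'}^+\otimes M_{Q'}^\pm+K_{Q'}^-\otimes M_{Q'}^\mp\big).$$
The quantity $\mathcal D(M,M')=\int(dM-dM')^2/(dM+dM')$ lies between $H^2$ and $2H^2$. The sum and the difference of the two displayed mixtures both factorize, so their $\mathcal D$ equals
$$\tfrac12\mathcal D(K_{Q'}^+,K_{Q'}^-)\,\mathcal D(M_{Q'}^+,M_{Q'}^-).$$
Since $I_i(Q)=\sum_{Q'}\lambda_{i+1}(Q')I_{i+1}(Q')$, downward induction proves (13).

Now fix $i<j$, $Q\in\Phi_i$, and the signs of levels less than $i$. The two laws of all counts in $Q$ given $\epsilon_i=\pm1$ have $H^2\le Cc_j$. For small $c_j$, they are within total variation $1/2$.

*Step 3: prior and posterior variance.* Let $\eta_Q=\sum_{q\in Q}\mu(q)d(r(q),q)$, and let $W_Q$ denote all counts in $Q$. We claim that, for $Q\in\Phi_i$ and conditionally on the signs of levels less than $i$,
$$\operatorname{Var}\eta_Q\le C\,\mathbb E\operatorname{Var}(\eta_Q\mid W_Q).\tag{14}$$

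We use downward induction on $i<j$. If $i=j-1$, then $\operatorname{Var}(\eta_Q\mid\epsilon_i)=0$. Otherwise, given $\epsilon_i$, the pairs $(\eta_{Q'},W_{Q'})$ of the sub-bins are independent. Both prior and posterior variances then add, so the induction hypothesis gives
$$\mathbb E\operatorname{Var}(\eta_Q\mid\epsilon_i)\le C\,\mathbb E\operatorname{Var}(\eta_Q\mid W_Q,\epsilon_i)\le C\,\mathbb E\operatorname{Var}(\eta_Q\mid W_Q).$$
In both cases, (11) gives a bound of the same form for $\operatorname{Var}\mathbb E[\eta_Q\mid\epsilon_i]$. This proves (14).

At $Q=E$, we obtain $\operatorname{Var}\eta_d\le CR^2$. With (12), this gives $V\le C_jR$.

**Sparse configurations.** At the cost of a factor two, we may assume that the mixed differences have one sign. Let $D=\lceil\log n\rceil$ and $\kappa=1/(4D^2)$.

Markov's inequality states that a polynomial of degree at most $D$ on $[0,1]$ has derivative bounded by $2D^2$ times its maximum modulus. Hence any such polynomial with value $1$ at zero has modulus at least $1/2$ somewhere on $[\kappa,1]$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[\kappa,1]$ with
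$$|\nu|([\kappa,1])=1,\qquad\int d\nu\ge\tfrac12,\qquad\int x^a\,d\nu=0\quad(1\le a\le D).$$

Let $U$ have law $\kappa x^{-1}|\nu|(dx)$ on $[\kappa,1]$, with the remaining mass at zero. Let $\varsigma=(d\nu/d|\nu|)(U)$, with $\varsigma=1$ if $U=0$. Then $\mathbb E[\varsigma U]\ge\kappa/2$, and $\mathbb E[\varsigma U^a]=0$ for $2\le a\le D$.

Define two priors, indexed by $\pm$. Give $q_0$ weight one. Independently for each other $q$, draw $(U,\varsigma)$ and give $q$ weight $\mu(q)U$. Then choose $(\xi_1,\xi_2)$ uniformly subject to $(2\xi_1-1)(2\xi_2-1)=\pm\varsigma$.

For a vector of counts $(t_y)$ at $q$ with total $t$, the two mixture probabilities differ by
$$\mathbb E\big[\varsigma e^{-2n\mu(q)U}(2n\mu(q)U)^t\big]\cdot\tfrac12\nabla_{u_1}\nabla_{u_2}\prod_y\frac{p_y^{t_y}}{t_y!}.$$
The second factor vanishes for $t\le1$. For fixed $t\ge2$, its absolute values sum to at most $2/t!$. Expanding the exponential and using the vanishing moments, we bound the $L_1$ distance at $q$ by
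$$2\sum_{a>D}\frac{(4n\mu(q))^a}{a!}\le2n\mu(q)\sum_{a>D}\frac{4^a}{a!}.$$
The sum of these bounds over $q$ tends to zero, so (11) applies.

Here $\eta_d$ is a ratio whose denominator is the total weight. The denominator lies in $[1,2]$ and has the same law under both priors. Under each prior, numerator and denominator have variance at most $\sum_{q\ne q_0}\mu(q)^2\le1/n$. The two means of the numerator differ by $\mathbb E[\varsigma U]V/2\ge\kappa V/4$.

Consequently, $\eta_d$ has variance $O(1/n)$ under each prior, and its two means differ by at least $\kappa V/8-O(n^{-1/2})$. By (11), $\kappa V\le C(R+n^{-1/2})\le CR$.

Thus $V\le CR\log^2n$ for every hidden configuration of order at most $J$. Together with $R\ge c/\sqrt n$, this proves the theorem. $\square$

## References

Berta, E., Braun, S., Bach, F., Jordan, M. I., and Holzmüller, D. (2026). V-ECE: Estimating general expected calibration errors. arXiv:2602.24230.

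Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.

Chatterjee, A., and Barber, R. F. (2026). A ranking approach for measuring calibration. arXiv:2609.13100.

Collier, O., and Comminges, L. (2019). Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070.

Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability*.

Futami, F., and Fujisawa, M. (2024). Information-theoretic generalization analysis for expected calibration error. arXiv:2405.15709.

Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. arXiv:1710.03863.

Han, Y., Jiao, J., Weissman, T., and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. arXiv:1711.02141.

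Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. arXiv:1406.6956.

Kerkyacharian, G., and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*.

Kumar, A., Liang, P., and Ma, T. (2019). Verified uncertainty calibration. *NeurIPS*.

Lee, D., Huang, X., Hassani, H., and Dobriban, E. (2023). T-Cal: An optimal test for the calibration of predictive models. *Journal of Machine Learning Research*.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

Newey, W. K., and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.

Popordanoska, T., Sayer, R., and Blaschko, M. B. (2022). A consistent and differentiable $L_p$ canonical calibration error estimator. arXiv:2210.07810.

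Popordanoska, T., Gruber, S. G., Tiulpin, A., Buettner, F., and Blaschko, M. B. (2024). Consistent and asymptotically unbiased estimation of proper calibration errors. arXiv:2312.08589.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Sun, Y., Chaudhari, P., Barnett, I. J., and Dobriban, E. (2024). A confidence interval for the $\ell_2$ expected calibration error. arXiv:2408.08998.

Vaicenavicius, J., Widmann, D., Andersson, C., Lindsten, F., Roll, J., and Schön, T. B. (2019). Evaluating model calibration in classification. arXiv:1902.06977.

Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
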